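# FedMoSWA Is a Bootstrap: Calibrated Uncertainty in Federated Learning via Momentum-Based Control Variates

Claude

*Autonomous unpublished manuscript*

## Abstract

FedMoSWA (Liu et al., 2025) replaces the server control variate of SCAFFOLD by a momentum average over the sampled clients. We ask what distribution its iterates follow under partial participation, and we find that it is a bootstrap distribution. Let $s$ of $N$ clients take part in each round, let $\gamma$ be the momentum parameter, and put $g=\gamma N/s$. On smooth strongly convex losses, the server model tracks a client-level bootstrap replicate whose weights depend only on the participation history. Over a wide range of step sizes it is approximately Gaussian, with $(1+g)/4$ times the sandwich covariance. Hence $\gamma=3s/N$ calibrates the unmodified algorithm, with no Hessian, injected noise or iterate averaging. For smooth test functions, the approximation error is $O(\sqrt{s/N})$, independently of the dimension. In contrast, every weight average of constant-step SGD has worst-case error $\Omega(N^{-1/3})$, and every weight average of FedSWA has error $\Omega(1)$ once $s\ge\sqrt N$. For non-convex losses, the same constant $(1+g)/4$ gives the sharp heterogeneity floor of FedMoSWA.

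## 1. Introduction

In cross-device federated learning (FL), the training clients are a sample from a larger population. When their data are heterogeneous, another sample of clients would give another model. This variability is described by the sandwich covariance $H^{-1}\Sigma H^{-1}/N$, where $H$ is the Hessian and $\Sigma$ is the covariance of the client gradients at the optimum. Both matrices are usually too large to communicate.

Liu et al. (2025) proposed two algorithms for heterogeneous data, both inspired by stochastic weight averaging (SWA). FedSWA combines a decaying local learning rate with a server step. FedMoSWA adds client controls $c_i$ and a server control $m$. Unlike in SCAFFOLD, $m$ is updated by momentum, so it differs from the mean of the $c_i$.

In centralized training, the spread of the iterates that SWA averages is used as a measure of uncertainty (Maddox et al., 2019). This suggests a question: **what distribution do the iterates of FedMoSWA sample?** For SGD, the answer depends on the step size and generally has the wrong shape for inference. For FedMoSWA, we show that the gap between $m$ and the mean client control acts as a random reweighting of the clients. The model solves the reweighted problem faster than the weights change, and the step size drops out of the answer.

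**Table 1.** Distance to the sandwich Gaussian. The first row concerns a stream of $N$ samples and convex distance. The others use the distance $\mathsf d$ of Section 5.2, with a fixed server step and condition number.

| Method | Error |
|---|---|
| Polyak–Ruppert averaged SGD (Sheshukova et al., 2025) | $O(N^{-1/4})$ |
| Any weight average of constant-step SGD (Theorem 5.4) | $\Omega(N^{-1/3})$ |
| Any weight average of FedSWA with $K\ge2$ local steps (Theorem 5.4) | $\Omega(\min\{1,(s^2/N)^{1/3}\})$ |
| **FedMoSWA, last iterate, any $K$** (Theorem 5.2) | $O(\sqrt{s/N})$ |
| **FedMoSWA, last iterate, $K=1$, $s\le c\sqrt N$** (Theorem 5.2) | $O(N^{-1/2})$ |

**Contributions:**

- **An implicit bootstrap:** We identify the bootstrap weights in closed form. We bound the mean squared distance between FedMoSWA and the corresponding replicate, for any local schedule.
- **Calibration at a rate that weight averaging cannot reach:** We prove the upper and lower bounds in Table 1. We also obtain confidence intervals and the exact asymptotic excess risk on unseen clients.
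- **A sharp non-convex floor:** The long-run squared gradient norm is at most $(1+o(1))\frac{1+g}{4N}\sigma_g^2$, where $\sigma_g$ measures heterogeneity. The constant is attained. This corrects the heterogeneity-free optimization bound stated for FedMoSWA.

## 2. Related work

- **Control variates in FL:** SCAFFOLD (Karimireddy et al., 2020) and its momentum version (Cheng et al., 2023) keep the server control equal to the mean client control. Mangold et al. (2025) and Tang and Peng (2026) study the stationary law of SCAFFOLD. Its fluctuations come from local gradient noise, whereas ours persist with exact local gradients.
- **Stochastic gradient iterates as samples:** Mandt et al. (2017), Li et al. (2018) and Negrea et al. (2022) use constant-step SGD for inference. The sandwich shape arises there from preconditioning or from averaging. Wang et al. (2025) quantify the diffusion limit in dimension one. Averaging retains the stationary bias (Dieuleveut et al., 2020; Keslin and Wu, 2026) and the client-drift bias (Charles and Konečný, 2020). Our lower bound builds on these two known effects.
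- **Variance reduction and efficiency:** The closest mechanism we know is ROOT-SGD (Li et al., 2022), whose last iterate can attain the sandwich covariance without a Hessian. It is a convergent streaming estimator with weights $1/t$ and two gradients per sample. We study a time-homogeneous algorithm with local steps that keeps sampling on a fixed set of clients.
- **Gaussian approximation and the bootstrap:** Anastasiou et al. (2019) and Shao and Zhang (2022) give normal approximation rates for averaged SGD. Sheshukova et al. (2025) obtain $N^{-1/4}$ for the sandwich Gaussian, and nearly $N^{-1/2}$ for a multiplier bootstrap that bypasses it. Belomestny et al. (2026) give lower bounds for inference with the Polyak–Ruppert average. Levin et al. (2026) analyze a multiplier bootstrap for federated linear stochastic approximation. These bootstraps inject random weights, while FedMoSWA produces its own.

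## 3. The FedMoSWA Algorithm

### 3.1 Problem Setup

The objective is $F=\frac1N\sum_{i=1}^NF_i$. In round $t$, an independent uniform subset $S_t$ of $s$ clients participates. The local step sizes are $\eta_0,\dots,\eta_{K-1}>0$, and the server step is $\alpha>0$. Define
$$p=\frac sN,\qquad g=\frac\gamma p,\qquad \bar\eta=\sum_k\eta_k,\qquad w_k=\frac{\eta_k}{\bar\eta},\qquad h=\alpha\bar\eta .$$
Put $\ell=\bar\eta$ if $K\ge2$, and $\ell=0$ if $K=1$. Unless stated otherwise, $C,c>0$ depend only on $g>0$ and may change between lines.

### 3.2 Update Rules

Each client $i\in S_t$ starts at $\theta_{i,0}=\theta_t$ and uses stochastic gradients $\widehat\nabla F_i$:
$$\theta_{i,k+1}=\theta_{i,k}-\eta_k\big(\widehat\nabla F_i(\theta_{i,k})-c_{i,t}+m_t\big).\tag{1}$$
It then replaces its control by
$$c_i^+=c_{i,t}-m_t+\frac{\theta_t-\theta_{i,K}}{\bar\eta}=\sum_kw_k\widehat\nabla F_i(\theta_{i,k}).$$
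This is Option II of Liu et al., the one used in their experiments. The other clients keep their controls. The server sets
$$\theta_{t+1}=\theta_t+\frac\alpha s\sum_{i\in S_t}(\theta_{i,K}-\theta_t),\qquad m_{t+1}=m_t+\frac\gamma s\sum_{i\in S_t}(c_i^+-m_t).\tag{2}$$

**Compared with SCAFFOLD.** Let $\bar c_t=\frac1N\sum_ic_{i,t}$ and $e_t=m_t-\bar c_t$. SCAFFOLD keeps $e_t=0$. In each round, FedMoSWA moves the model as SCAFFOLD would on the tilted objective $F+\langle e_t,\cdot\rangle$.

**Compared with FedSWA.** FedSWA sets all controls to zero and uses $\eta_k=\eta_0(1-(1-\rho)k/K)$ with $\rho\in[0,1]$. For $K=1$ it is minibatch SGD.

## 4. FL Bootstrap via Control Variates

When $F$ has a unique minimizer $\theta^\star$, write
$$x_t=\theta_t-\theta^\star,\qquad a_i=\nabla F_i(\theta^\star),\qquad \Sigma=\frac1N\sum_ia_ia_i^\top,\qquad \sigma_\star^2=\operatorname{tr}\Sigma.$$
Our analysis starts from an identity in which the new local gradients cancel. Matrices of size $2\times2$ act blockwise on pairs of vectors.

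**Lemma 4.1 (Control identity).** *Let*
$$A=\begin{pmatrix}0&1\\-g&2g\end{pmatrix},\qquad Z_t=\binom{\bar c_t}{m_t}+\frac ph\binom{x_t}{gx_t},\qquad \nu_t=\frac1s\sum_{i\in S_t}c_{i,t}-\bar c_t .$$
*Then*
$$Z_{t+1}=(I-pA)Z_t+\gamma\binom0{\nu_t}+\frac{p^2}hA\binom{x_t}{gx_t}.\tag{3}$$

*Proof.* Put $d_t=m_t+\frac1s\sum_{i\in S_t}(c_i^+-c_{i,t})$. The updates give
$$x_{t+1}=x_t-hd_t,\quad \bar c_{t+1}=\bar c_t+p(d_t-m_t),\quad m_{t+1}=m_t+\gamma(d_t+\bar c_t-2m_t+\nu_t).$$
The vector $d_t$ cancels from $Z_{t+1}-Z_t$, which leaves (3). ∎

**Bootstrap weights.** Drop the last term of (3) and replace $\nu_t$ by $\xi_t=\frac1s\sum_{i\in S_t}a_i$. This defines $Z_t^\circ=(c_t^\circ,m_t^\circ)$ through
$$Z^\circ_{t+1}=(I-pA)Z^\circ_t+\gamma\binom0{\xi_t},\qquad Z_0^\circ=0 .$$
The eigenvalues of $A$ are $\lambda_\pm=g\pm\sqrt{g^2-g}$. By Lemma A.1,
$$e_t^\circ:=m_t^\circ-c_t^\circ=\frac1N\sum_iW_{i,t}\,a_i,$$
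where
$$W_{i,t}=\frac1p\sum_{j<t}\phi_{t-1-j}\mathbf 1\{i\in S_j\},\qquad \phi_n=\frac p2\sum_\pm\lambda_\pm(1-p\lambda_\pm)^n.\tag{4}$$
These weights do not depend on the losses or the step sizes. For small $p$, their mean tends to $1$ and their variance to $\frac{1+g}4+O(p)$ as $t\to\infty$. They are nonnegative when $g\ge1$.

**Bootstrap replicate.** Define $\theta_t^{\mathsf b}$ by
$$\nabla F(\theta^{\mathsf b}_t)+\frac1N\sum_i(W_{i,t}-1)\nabla F_i(\theta^\star)=0,\qquad\text{that is,}\qquad\nabla F(\theta_t^{\mathsf b})=-e_t^\circ .\tag{5}$$
This is the optimality condition for $\sum_iW_{i,t}F_i$, with the perturbation evaluated at $\theta^\star$. It is the estimating function bootstrap of Hu and Kalbfleisch (2000), with the weights (4).

## 5. Theoretical Analysis

### 5.1 Bootstrap Error Analysis

**Assumption 1.** *Each $F_i$ is $\mu$-strongly convex and $\beta$-smooth. Write $\kappa=\beta/\mu$.*

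**Assumption 2.** *Each stochastic gradient is conditionally unbiased, with conditional variance at most $\sigma^2$. The gradient samples are independent across clients and independent of client selection. Write $\bar\sigma^2=\sigma^2\sum_kw_k^2$.*

The initial state is deterministic. Define
$$\epsilon=\frac p{h\mu},\qquad \tau=\frac{h\beta}s+\ell^2\beta^2,\qquad D=\mu^2\|x_0\|^2+\|m_0\|^2+\frac1N\sum_i\|c_{i,0}-a_i\|^2 .$$

**Theorem 5.1 (Bootstrap Error of FedMoSWA).** *Under Assumptions 1–2, suppose $h\beta\le1/8$ and $\epsilon+\tau\le c$. Then, for all $t$,*
$$\mu^2\,\mathbb E\|\theta_t-\theta_t^{\mathsf b}\|^2\le C\Big[(\epsilon+\tau)\frac{\sigma_\star^2}N+\frac{\tau\bar\sigma^2}\kappa+e^{-cpt}D\Big].$$

The bootstrap perturbation $e_t^\circ$ has mean square of order $\sigma_\star^2/N$. With exact local gradients, Theorem 5.1 shows that the tracking error is a fraction $O(\epsilon+\tau)$ of that scale. Both parameters can be made small whenever $N\gg s\kappa$. Local gradient noise is negligible when $\tau\bar\sigma^2/\kappa\ll\sigma_\star^2/N$, which is a condition of high heterogeneity.

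### 5.2 Gaussian Approximation Error Analysis

**Assumption 3.** *Local gradients are exact, $H=\nabla^2F(\theta^\star)$ exists, $\|\nabla F(\theta^\star+x)-Hx\|\le L\|x\|^2$ for all $x$, and $\frac1N\sum_i\|a_i\|^4\le L$.*

Let $\Gamma=H^{-1}\Sigma H^{-1}$. Let $\mathsf d(X,Y)$ be the supremum of $|\mathbb E\varphi(X)-\mathbb E\varphi(Y)|$ over $C^4$ functions whose derivatives of orders one to four have operator norm at most $1$. We also consider the weight average $\bar\theta_{t+1}=(1-p)\bar\theta_t+p\theta_t$, with $\bar\theta_0=\theta_0$.

**Theorem 5.2 (Calibration of FedMoSWA).** *Add Assumption 3 to the hypotheses of Theorem 5.1, and let $\delta=p/h+\ell+N^{-1/2}$. For $t\ge Cp^{-1}\log(N(1+D))$:*

***Last iterate:***
$$\mathsf d\Big(\sqrt N(\theta_t-\theta^\star),\ \mathcal N\big(0,\tfrac{1+g}4\Gamma\big)\Big)\le C\Big(\delta+\frac hs\Big).$$

***Weight average:***
$$\mathsf d\Big(\sqrt N(\bar\theta_t-\theta^\star),\ \mathcal N\big(0,\tfrac14\Gamma\big)\Big)\le C\delta .$$
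*Here $C$ depends only on $g,\mu,\beta,L$.*

Theorem 5.2 shows that $\gamma=3s/N$ gives the last iterate the sandwich covariance. For the weight average, the constant is $1/4$ for every $g$. With $\alpha$ fixed, $h=\sqrt p$ gives error $O(\sqrt{s/N})$. If $s\le c\sqrt N$ and either $K=1$ or $\alpha\ge s$, then $h=s/\sqrt N$ gives error $O(N^{-1/2})$.

**Corollary 5.3 (Unseen Clients).** *Let the $F_i$ be i.i.d. in fixed dimension, satisfy Assumption 1, and have uniformly Lipschitz Hessians. Let $F_P=\mathbb EF_1$ have minimizer $\theta_P$ and sandwich matrix $\Gamma_P$, and assume $\mathbb E\|\nabla F_1(\theta_P)\|^4<\infty$. Run FedMoSWA from zero with exact local gradients, fixed $g$ and $h\beta\le1/8$. Suppose $N\to\infty$, $\delta+h/s\to0$ and $pt/\log N\to\infty$.*

1. *$\sqrt N(\theta_t-\theta_P)$ converges in law to $\mathcal N(0,\frac{5+g}4\Gamma_P)$.*
2. *Fix $r\ge2$ and a vector $u$ with $u^\top\Gamma_Pu>0$. Let $\widehat m$ and $\widehat{\mathrm{sd}}$ be the sample mean and standard deviation of $u^\top\theta_t$ over $r$ independent runs on the same clients. Then*
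$$\frac{\widehat m-u^\top\theta_P}{\widehat{\mathrm{sd}}\,\sqrt{4/(1+g)+1/r}}$$
*converges in law to Student's distribution with $r-1$ degrees of freedom.*

Part 2 gives confidence intervals in the manner of the cheap bootstrap (Lam, 2022). Part 1 gives the cost of sampling. By Taylor expansion, the limit law of $N(F_P(\theta_t)-F_P(\theta_P))$ is that of the exact minimizer $\theta^\star$ multiplied by $(5+g)/4$.

**Theorem 5.4 (Lower Bound for Weight Averaging).** *Fix $v>0$ and $\alpha\ge1$. For every even $N$ there is a four-dimensional problem satisfying Assumptions 1 and 3, with absolute constants, for which the following holds. Let $(\theta_t)$ be stationary FedSWA with any $s\le N/2$, $K$, $\rho$ and $h\le1/8$. Let $\widehat\theta=\sum_{j\ge0}q_j\theta_{t-j}$, where $q$ is any deterministic probability vector. Then*
$$\mathsf d\big(\sqrt N(\widehat\theta-\theta^\star),\mathcal N(0,v\Gamma)\big)\ge c(v,\alpha)\cdot\begin{cases}N^{-1/3},&K=1,\\ \min\{1,(s^2/N)^{1/3}\},&K\ge2.\end{cases}$$

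Theorem 5.4 covers tail averages, exponential averages and averages of checkpoints. A small step distorts their covariance, and a large step moves their mean. For $K\ge2$ and $\sqrt N\le s=o(N)$, none of them is calibrated on this problem, while FedMoSWA is.

### 5.3 Optimization Error Analysis

**Theorem 5.5 (Non-convex Floor of FedMoSWA).** *Let the $F_i$ be $\beta$-smooth, let $F$ be bounded below, and suppose $\frac1N\sum_i\|\nabla F_i-\nabla F\|^2\le\sigma_g^2$ everywhere. Use exact local gradients and $\alpha\ge1$. If $\vartheta:=p+(h\beta)^3/p^2\le c$, then*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2\le\big(1+C\sqrt\vartheta\big)\frac{1+g}4\cdot\frac{\sigma_g^2}N .$$
*The constant $(1+g)/4$ cannot be decreased.*

The step-size range $h\beta\lesssim p^{2/3}$ is that of Liu et al. (2025, Theorem 5.2). Their non-convex bound has no heterogeneity term and tends to zero with $T$. The example at the end of Appendix D shows that this fails under partial participation. Their proof uses $m_t=\bar c_t$, which (2) does not preserve. Theorem 5.5 gives the missing term and shows that it decays as $1/N$ for fixed $g$.

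## 6. Conclusion

The momentum control of FedMoSWA turns client sampling into a bootstrap. One constant, $(1+\gamma N/s)/4$, determines its spread, its excess risk on unseen clients and its non-convex floor.

The results are theoretical and require a small participation rate. The distributional statements need strong convexity, and the rates concern smooth test functions. The lower bound does not cover preconditioning, extrapolation across step sizes, or explicitly solving resampled problems. A Berry–Esseen bound of order $N^{-1/2}$ over convex sets remains open.

## References

- Anastasiou, Balasubramanian, Erdogdu (2019). Normal approximation for stochastic gradient descent via non-asymptotic rates of martingale CLT. COLT.
- Belomestny, Naumov, Samsonov (2026). Lower bounds on inference complexity for Polyak–Ruppert averaged stochastic gradient descent. arXiv:2611.01155.
- Charles, Konečný (2020). On the outsized importance of learning rates in local update methods. arXiv:2007.00878.
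- Cheng, Huang, Wu, Yuan (2023). Momentum benefits non-IID federated learning simply and provably. arXiv:2306.16504.
- Dieuleveut, Durmus, Bach (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. Ann. Statist.
- Hoeffding (1963). Probability inequalities for sums of bounded random variables. JASA.
- Hu, Kalbfleisch (2000). The estimating function bootstrap. Canad. J. Statist.
- Karimireddy et al. (2020). SCAFFOLD: Stochastic controlled averaging for federated learning. ICML.
- Keslin, Wu (2026). Strong Gaussian approximation of constant learning rate SGD. arXiv:2610.14567.
- Lam (2022). A cheap bootstrap method for fast inference. Preprint.
- Levin et al. (2026). Gaussian approximation and multiplier bootstrap for federated linear stochastic approximation. arXiv:2605.19629.
- Li, Liu, Kyrillidis, Caramanis (2018). Statistical inference using SGD. AAAI.
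- Li, Mou, Wainwright, Jordan (2022). ROOT-SGD. COLT.
- Liu et al. (2025). Improving generalization in federated learning with highly heterogeneous data via momentum-based stochastic controlled weight averaging. ICML; arXiv:2507.20016.
- Maddox et al. (2019). A simple baseline for Bayesian uncertainty in deep learning. arXiv:1902.02476.
- Mandt, Hoffman, Blei (2017). Stochastic gradient descent as approximate Bayesian inference. JMLR.
- Mangold, Durmus, Dieuleveut, Moulines (2025). Scaffold with stochastic gradients. arXiv:2503.07594.
- Negrea et al. (2022). Tuning stochastic gradient algorithms for statistical inference via large-sample asymptotics. arXiv:2207.12395.
- Reddi, Sra, Póczos, Smola (2016). Fast incremental method for smooth nonconvex optimization. CDC.
- Shao, Zhang (2022). Berry–Esseen bounds for multivariate nonlinear statistics. Bernoulli.
- Sheshukova et al. (2025). Gaussian approximation and multiplier bootstrap for stochastic gradient descent. arXiv:2502.06719.
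- Tang, Peng (2026). Characterizing client-independent stationary bias for SCAFFOLD and FedAvg in federated learning. arXiv:2608.26765.
- van der Vaart (1998). *Asymptotic Statistics*. Cambridge University Press.
- Vatutin, Mikhailov (1982). Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. Theory Probab. Appl.
- Wang et al. (2025). Quantitative error bounds for scaling limits of stochastic iterative algorithms. arXiv:2501.12212.

## Appendix A. Main Lemmas

Let $\mathbb E_t$ condition on the history before round $t$. For the analysis, every client performs its local run, and only the runs in $S_t$ are used. A mean over $S_t$ has covariance $\chi/N$ times the population covariance, where
$$\chi=\frac{N(N-s)}{s(N-1)}\in\Big[\frac{1-p}p,\frac1p\Big].$$
For a sequence $f$ and $\lambda\in(0,1]$, write
$$\mathcal A_\lambda[f]_t=\lambda\sum_{j<t}(1-\lambda)^{t-1-j}f_j .$$
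If $f_j=(1-a)^j$ with $0\le a\le\lambda/2$, summing the geometric series gives $\mathcal A_\lambda[f]_t\le2f_t$.

**Lemma A.1.** *Let $M=I-pA$ and $p\le c$.*

1. *There are $P\succ0$ and $c_1>0$, depending only on $g$, such that $\|MZ\|_P\le(1-c_1p)\|Z\|_P$.*
2. *We have $e_t^\circ=\sum_{j<t}\phi_{t-1-j}\xi_j$ and $c_t^\circ=\sum_{j<t}\psi_{t-1-j}\xi_j$, where $\phi$ is given by (4) and*
$$|\phi_n|+|\psi_n|+p^{-1}|\phi_{n+1}-\phi_n|\le Cp(1-c_1p)^n.$$
3. *Up to errors $O(p+e^{-cpt})$, we have $\chi\sum_{n<t}\phi_n^2=\frac{1+g}4$ and $\chi\sum_{n<t}\psi_n^2=\frac14$.*
4. *For $j\le t$, $\mathbb E\|e_t^\circ-e_j^\circ\|^2\le Cp(t-j)\sigma_\star^2/N$.*

*Proof.* 1. Both $\lambda_\pm$ have positive real part, so $A^\top P+PA=I$ has a solution $P\succ0$. Then $M^\top PM=P-pI+O(p^2)$.

2. Unrolling gives $\phi_n=\gamma(-1,1)M^n\binom01$ and $\psi_n=\gamma(1,0)M^n\binom01$. Part 1 gives the bounds. This expression for $\phi_n$ and formula (4) both satisfy the characteristic recursion of $M$. Both begin with $\gamma$ and $\gamma(1+p-2\gamma)$, so they agree.

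3. The matrix $\Pi=\frac14\operatorname{diag}(1,g)$ satisfies $A\Pi+\Pi A^\top=\operatorname{diag}(0,g^2)$. Thus
$$\Pi-M\Pi M^\top=p^{-1}\operatorname{diag}(0,\gamma^2)+O(p^2).$$
Multiply by $M^n$ on the left and its transpose on the right, and sum over $n<t$. Evaluate the resulting quadratic form at $(-1,1)$ and at $(1,0)$.

4. The difference $Z_t^\circ-Z_j^\circ$ is $(M^{t-j}-I)Z_j^\circ$ plus $t-j$ independent centered terms, each of mean square at most $Cp\sigma_\star^2/N$. Also $\mathbb E\|Z_j^\circ\|^2\le C\sigma_\star^2/N$ and $\|M^n-I\|\le C\min\{1,pn\}$. ∎

Put $v_t=\frac1N\sum_i\mathbb E_tc_i^+$. Then
$$\theta_{t+1}=\theta_t-h(v_t+e_t+\zeta_t),\qquad\mathbb E_t\zeta_t=0.\tag{6}$$
Define
$$G_t(z)=\frac1N\sum_{i,k}w_k\mathbb E\|\nabla F_i(\theta_{i,k})-\nabla F_i(z)\|^2,\qquad \mathcal E_t=\frac1N\sum_{i,k}w_k\mathbb E\|\theta_{i,k}-\theta_t\|^2,$$
$$G_t=G_t(\theta^\star),\quad Q_t=\frac1N\sum_i\mathbb E\|c_{i,t}-a_i\|^2,\quad E_t=\mathbb E\|e_t\|^2,\quad R_t=G_t+Q_t+E_t+\bar\sigma^2 .$$
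The next lemma adapts the perturbed strong convexity argument of Karimireddy et al. (2020) to a moving comparison point.

**Lemma A.2.** *Under Assumptions 1–2 and $h\beta\le1/8$,*
$$Q_{t+1}\le(1-p)Q_t+2p(G_t+\bar\sigma^2),\qquad\mathbb E\|\zeta_t\|^2\le\frac{4R_t}s,\qquad\mathcal E_t\le4\ell^2R_t.\tag{7}$$
*If $z,b$ are determined before round $t$ and $z^+=z-h(\nabla F(z)+b)$, then*
$$\mu^2\mathbb E\|\theta_{t+1}-z^+\|^2\le\Big(1-\frac{h\mu}4\Big)\mu^2\mathbb E\|\theta_t-z\|^2+h\mu\Big[5\mathbb E\|e_t-b\|^2-\frac{G_t(z)}{4\kappa}+\frac{16\tau}\kappa R_t\Big].\tag{8}$$

*Proof.* Jensen's inequality and orthogonality of the gradient noises give $\frac1N\sum_i\mathbb E\|c_i^+-a_i\|^2\le2G_t+2\bar\sigma^2$. This proves the first bound in (7).

The local runs are conditionally independent of each other and of $S_t$. Hence $\mathbb E\|\zeta_t\|^2\le\frac1{sN}\sum_i\mathbb E\|c_i^+-c_{i,t}\|^2$, which gives the second bound.

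For the third, write the direction in (1) as
$$(\nabla F_i(\theta_{i,k})-a_i)-(c_{i,t}-a_i-\bar c_t)+e_t+\text{noise}.$$
The second term is the centered version of $c_{i,t}-a_i$. The partial sums of these four terms, weighted by $w_k$, therefore have mean squares at most $G_t,Q_t,E_t,\bar\sigma^2$, averaged over clients.

For (8), let $\Delta=\nabla F_i(\theta_{i,k})-\nabla F_i(z)$. Strong convexity and cocoercivity give
$$\langle\Delta,\theta_{i,k}-z\rangle\ge\frac\mu2\|\theta_{i,k}-z\|^2+\frac1{2\beta}\|\Delta\|^2 .$$
By Young's inequality,
$$\langle\Delta,\theta_t-z\rangle\ge\frac\mu4\|\theta_t-z\|^2+\frac1{4\beta}\|\Delta\|^2-2\beta\|\theta_{i,k}-\theta_t\|^2 .$$
Expand the square using (6). Young's inequality for the term $e_t-b$ gives
$$\begin{aligned}\mathbb E\|\theta_{t+1}-z^+\|^2\le{}&\Big(1-\frac{h\mu}4\Big)\mathbb E\|\theta_t-z\|^2-\Big(\frac h{2\beta}-2h^2\Big)G_t(z)\\&+\Big(\frac{4h}\mu+2h^2\Big)\mathbb E\|e_t-b\|^2+4h\beta\mathcal E_t+h^2\mathbb E\|\zeta_t\|^2 .\end{aligned}$$
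Now use (7) and $2h^2\le h/(4\beta)$. ∎

## Appendix B. Bootstrap Analysis for FedMoSWA under the Strongly Convex Setting

We prove Theorem 5.1. Note that $p\le\epsilon$ and $\kappa/N=\epsilon h\beta/s\le\tau$. Let
$$X_t=\mu^2\mathbb E\|x_t\|^2,\qquad Y_t=\mathbb E\|Z_t\|_P^2,\qquad V=\frac{\sigma_\star^2}N+\frac{\tau\bar\sigma^2}\kappa .$$

**Progress in one round.** Apply (8) with $z=\theta^\star$ and $b=0$. For $\tau\le1/128$,
$$X_{t+1}\le\Big(1-\frac{h\mu}4\Big)X_t+h\mu\Big[6E_t-\frac{G_t}{8\kappa}+\frac{16\tau}\kappa(Q_t+\bar\sigma^2)\Big].\tag{9}$$
We have $\mathbb E_t\nu_t=0$ and $\mathbb E\|\nu_t\|^2\le2(\sigma_\star^2+Q_t)/s$. So (3), Lemma A.1 and convexity of the square give
$$Y_{t+1}\le(1-c_1p)Y_t+Cp\Big[\epsilon^2X_t+\frac{\sigma_\star^2+Q_t}N\Big],\qquad E_t\le C(Y_t+\epsilon^2X_t).\tag{10}$$
Set $\Psi_t=\epsilon X_t+B_1Y_t+B_2\tau Q_t/\kappa$. Since $\epsilon h\mu=p$, inequalities (7), (9) and (10) yield
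$$\begin{aligned}\frac{\Psi_{t+1}-\Psi_t}p\le{}&-\Big(\frac14-C(1+B_1)\epsilon^2\Big)X_t-(c_1B_1-C)Y_t\\&-(B_2-16-CB_1)\frac{\tau Q_t}\kappa-\Big(\frac18-2B_2\tau\Big)\frac{G_t}\kappa+C(1+B_1+B_2)V .\end{aligned}$$
Choose $B_1$ large, then $B_2$ large, then $\epsilon,\tau$ small. We obtain $\Psi_{t+1}\le(1-c_0p)\Psi_t+CpV$ for some $c_0\le\min\{1,c_1\}/2$. Also $\Psi_0\le CD$. With
$$D_t=(1-c_0p)^tD,\qquad V_t=V+D_t,$$
it follows that $E_t+\tau Q_t/\kappa\le CV_t$.

**Bounding the model and the controls.** Take $\lambda\in\{p,h\mu/4\}$, and note that $p\le h\mu/4$. In (9), replace the factor $1-h\mu/4$ by $1-\lambda$ and unroll:
$$\frac\lambda{h\mu}X_t+\frac{\mathcal A_\lambda[G]_t}{8\kappa}\le CV_t .$$
Using both values of $\lambda$, together with (7),
$$X_t+E_t\le CV_t,\qquad\mathcal A_{h\mu/4}[G]_t\le C\kappa V_t,\qquad Q_t\le C\kappa V_t+2\bar\sigma^2.\tag{11}$$

**Error in the tilt.** The difference $Z_t-Z_t^\circ$ obeys (3) with noise $\nu_t-\xi_t$. This noise is conditionally centered and has mean square at most $Q_t/s$. Repeat (10) without the term $\sigma_\star^2$, unroll, and use (11):
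$$\mathbb E\|e_t-e_t^\circ\|^2\le C\Big[D_t+\Big(\epsilon^2+\frac\kappa N\Big)V_t+\frac{\bar\sigma^2}N\Big].\tag{12}$$

**Tracking the replicate.** Let $z_0=\theta^\star$ and $z_{j+1}=z_j-h(\nabla F(z_j)+e_j^\circ)$. Apply (8) with $z=z_j$ and $b=e_j^\circ$. Unrolling with (11) and (12) gives
$$\mu^2\mathbb E\|\theta_t-z_t\|^2\le C\Big[D_t+(\epsilon^2+\tau)V_t+\frac{\tau\bar\sigma^2}\kappa\Big].\tag{13}$$
The map $z\mapsto z-h\nabla F(z)$ is a $(1-h\mu)$-contraction. By (5), pathwise,
$$\|z_{j+1}-\theta_t^{\mathsf b}\|\le(1-h\mu)\|z_j-\theta_t^{\mathsf b}\|+h\|e_j^\circ-e_t^\circ\|,\qquad\mu\|z_0-\theta_t^{\mathsf b}\|\le\|e_0^\circ-e_t^\circ\|.$$
Thus $\mu\|z_t-\theta_t^{\mathsf b}\|$ is at most a convex combination of the norms $\|e_j^\circ-e_t^\circ\|$. Under this combination, the mean of $t-j$ is at most $1/(h\mu)$. Jensen's inequality and Lemma A.1(4) give
$$\mu^2\mathbb E\|z_t-\theta_t^{\mathsf b}\|^2\le C\epsilon\,\sigma_\star^2/N .$$
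Together with (13), this proves Theorem 5.1. ∎

## Appendix C. Gaussian Approximation for FedMoSWA

### C.1 Proof of Theorem 5.2

Constants now depend on $g,\mu,\beta,L$. Note that $p\le C\delta$. Put $\iota_j=(1-c_0p)^{j/2}(1+D)$. Then
$$V_j\le C/N+\iota_j,\qquad\sqrt{V_j}\le CN^{-1/2}+\iota_j .$$
The condition on $t$ gives $\iota_t\le N^{-2}$, so $\mathcal A_\lambda[\iota]_t\le2N^{-2}$ for every $\lambda\in[p,1]$.

**Linearization.** By smoothness and (7), $G_j\le2\kappa^2X_j+8\tau R_j$. Hence (11) gives $R_j\le CV_j$. With $B=I-hH$, equation (6) becomes
$$x_{j+1}=Bx_j-h(e_j^\circ+\zeta_j+r_j),\tag{14}$$
where
$$r_j=(v_j-\nabla F(\theta_j))+(\nabla F(\theta_j)-Hx_j)+(e_j-e_j^\circ).$$
Bound these three terms by (7), Assumption 3 and (12), respectively. This gives
$$\mathbb E\|r_j\|\le C(\delta N^{-1/2}+\iota_j),\qquad\mathbb E\|\zeta_j\|^2\le CV_j/s.\tag{15}$$
Define
$$T_n=-h\sum_{l<n}B^{n-1-l}\phi_l,\quad \Lambda=\sqrt N\sum_{j<t}T_{t-1-j}\xi_j,\quad U=-h\sqrt N\sum_{j<t}B^{t-1-j}\zeta_j .$$
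Since $\|B\|\le1-h\mu$, Lemma A.1 gives
$$\sup_n\|T_n\|\le Cp,\qquad\sum_n\|T_n\|\le C.\tag{16}$$
Unrolling (14) and using (15),
$$\mathbb E\|\sqrt Nx_t-\Lambda-U\|\le C\delta,\qquad\mathbb E\|U\|^2\le Ch/s .$$

**Removing the martingale term.** For a test function $\varphi$, Taylor's theorem gives
$$\mathbb E\varphi(\Lambda+U)-\mathbb E\varphi(\Lambda)=\mathbb E\langle\nabla\varphi(\Lambda),U\rangle+O(h/s).$$
Let $\Lambda^{(j)}$ be $\Lambda$ without its $j$-th summand, so that it does not involve $S_j$. The vector $\zeta_j$ depends only on $S_0,\dots,S_j$ and has mean zero over $S_j$. Therefore $\mathbb E\langle\nabla\varphi(\Lambda^{(j)}),\zeta_j\rangle=0$. By Cauchy–Schwarz,
$$\begin{aligned}|\mathbb E\langle\nabla\varphi(\Lambda),U\rangle|&\le Nh\sum_{j<t}(1-h\mu)^{t-1-j}\|T_{t-1-j}\|\sqrt{\mathbb E\|\xi_j\|^2\,\mathbb E\|\zeta_j\|^2}\\&\le C\frac{Np}s\,\mathcal A_{h\mu}\big[\sqrt{V_\cdot}\big]_t\le CN^{-1/2}.\end{aligned}$$

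**Gaussian replacement.** The third-moment formula for sampling without replacement is
$$\mathbb E\xi_j^{\otimes3}=\frac{(N-s)(N-2s)}{s^2(N-1)(N-2)}\cdot\frac1N\sum_ia_i^{\otimes3}.$$
The expectation of a convex function of a scalar sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Apply this to $\langle u,\xi_j\rangle^4$ and average over a standard Gaussian $u$. We get $\mathbb E\|\xi_j\|^4\le3L/s^2$.

Following Lindeberg, replace the independent summands of $\Lambda$ one at a time by Gaussians with the same covariance. Expand $\varphi$ to third order with a fourth-order remainder. By (16), the total error is at most
$$\frac C{s^2}\sum_n\big(N^{3/2}\|T_n\|^3+N^2\|T_n\|^4\big)\le C(N^{-1/2}+p).$$

**Identifying the covariance.** Let $J_n=T_n+\phi_nH^{-1}$. Then
$$J_0=\gamma H^{-1},\qquad J_{n+1}=BJ_n+(\phi_{n+1}-\phi_n)H^{-1},$$
so $\sum_n\|J_n\|\le Cp/h$. Consequently $\operatorname{Cov}\Lambda=\chi\sum_{n<t}T_n\Sigma T_n^\top$ differs from $\chi\sum_{n<t}\phi_n^2\,\Gamma$ by at most $Cp/h$ in trace norm. By Lemma A.1(3), it differs from $\frac{1+g}4\Gamma$ by at most $C\delta$.

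Gaussian interpolation bounds the $\mathsf d$-distance between centered Gaussians by half the trace-norm distance between their covariances. This proves the last-iterate bound.

**The weight average.** The recursions for $c^\circ$ and $\bar\theta$ give
$$\mathcal A_p[e^\circ]_t=-c_t^\circ,\qquad\mathcal A_p[x_\cdot-x_{\cdot+1}]_t=p(\bar\theta_t-\theta_t).$$
Applying $\mathcal A_p$ to (14),
$$H(\bar\theta_t-\theta^\star)=c_t^\circ+\frac ph(\bar\theta_t-\theta_t)-\mathcal A_p[\zeta+r]_t+(1-p)^tHx_0 .$$
By (11) and (15), $\mathbb E\|\bar\theta_t-\theta_t\|\le CN^{-1/2}$ and $\mathbb E\|\mathcal A_p[\zeta]_t\|^2\le Cp/(sN)=C/N^2$. Hence
$$\sqrt N\,\mathbb E\|\bar\theta_t-\theta^\star-H^{-1}c_t^\circ\|\le C\delta .$$
The coefficients $\psi_nH^{-1}$ satisfy (16). Gaussian replacement and Lemma A.1(3) finish the proof. ∎

### C.2 Proof of Corollary 5.3

Strong convexity gives $\|\theta^\star-\theta_P\|\le\|\nabla F(\theta_P)\|/\mu=O_P(N^{-1/2})$. Expanding $\nabla F(\theta^\star)=0$ around $\theta_P$ gives the classical limit $\sqrt N(\theta^\star-\theta_P)\Rightarrow\mathcal N(0,\Gamma_P)$ (van der Vaart, 1998, Chapter 5). By the law of large numbers and the Lipschitz conditions, $\Gamma\to\Gamma_P$ in probability, while $L$ and $D$ are bounded in probability.

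Apply Theorem 5.2 conditionally on the clients, with rescaled sines and cosines as test functions. For each run, the conditional characteristic function of $\sqrt N(\theta_t-\theta^\star)$ converges in probability to that of $\mathcal N(0,\frac{1+g}4\Gamma_P)$. The runs are conditionally independent. Hence these $r$ vectors and $\sqrt N(\theta^\star-\theta_P)$ converge jointly to independent Gaussians.

Part 1 follows by addition. Part 2 follows from continuous mapping and the independence of the mean and variance of a Gaussian sample. ∎

## Appendix D. Convergence Analysis for FedMoSWA under the Non-convex Setting

We prove Theorem 5.5. Put $y=h\beta$. Both $y$ and $y^2/p$ are weighted geometric means of $p$ and $y^3/p^2$, so both are at most $\vartheta$. Define
$$u_t=\nabla F(\theta_t),\quad f_t=u_t+e_t,\quad b_{i,t}=c_i^+-\nabla F_i(\theta_t),\quad\Lambda_{i,t}=\nabla F_i(\theta_t)-c_{i,t}.$$
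Then $d_t=f_t+\bar b_t+\zeta_t$, where $\bar b_t$ is the mean of $b_{i,t}$ over all clients. Write $[f]=\sum_{t<T}\mathbb E\|f_t\|^2$, with an additional average over $i$ for client-indexed sequences. In this appendix, $O(1)$ means bounded uniformly in $T$.

**Bounding the drift.** Since $\bar\eta\le h$ and $y\le1/2$, equation (1) gives $\max_k\|\theta_{i,k}-\theta_t\|\le2h\|\Lambda_{i,t}+m_t\|$. The client mean of $\Lambda_{i,t}+m_t$ is $f_t$. Therefore
$$[b]\le4y^2([\Lambda]+[f]),\qquad[\zeta]\le2[\Lambda]+2[b].\tag{17}$$

**Bounding the control lag.** We use the lag argument of Reddi et al. (2016). Let $\pi_{i,t}=\theta_t-\theta_j$, where $j<t$ is the last round in which client $i$ participated, or $j=0$ if there is none. Then
$$\pi_{i,t+1}=\mathbf 1\{i\notin S_t\}\pi_{i,t}-hd_t .$$
Let $\Xi_t=\frac1N\sum_i\mathbb E\|\pi_{i,t}\|^2$. The conditional mean of $\frac1N\sum_{i\notin S_t}\pi_{i,t}$ has mean square at most $\Xi_t$. Its centered part has mean square at most $p^2\Xi_t$. Expanding the square and applying Young's inequality,
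$$\Xi_{t+1}\le\Big(1-\frac p2\Big)\Xi_t+\frac{5h^2}p\mathbb E\|f_t+\bar b_t\|^2+5h^2\mathbb E\|\zeta_t\|^2 .$$
The error $c_{i,t}-\nabla F_i(\theta_j)$ is replaced by $b_{i,t}$ with probability $p$ in each round, and is otherwise unchanged. Its summed mean square is therefore at most $[b]+O(1)$. Hence
$$[\Lambda]\le2\beta^2[\pi]+2[b]+O(1)\le C\frac{y^2}{p^2}([f]+[b])+C\frac{y^2}p[\zeta]+2[b]+O(1).$$
Insert (17) and absorb the terms of size $C\vartheta[\Lambda]$. This gives $[\Lambda]\le C(1+y^2/p^2)[f]+O(1)$, and so
$$[b]\le C\vartheta^2[f]+O(1),\qquad(p+y)[\zeta]\le C\vartheta[f]+O(1).\tag{18}$$

**Bounding the server control.** Let $b_{S_t}$ and $\xi_t'$ be the means over $S_t$ of $b_{i,t}$ and of $\nabla F_i(\theta_t)-u_t$. The control increments are
$$\Delta\bar c=p(u_t-\bar c_t+\bar b_t+\zeta_t),\qquad\Delta m=\gamma(u_t-m_t+b_{S_t}+\xi_t').$$
Separating the conditional mean and variance gives
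$$\mathbb E\|m_{t+1}\|^2\le(1-\gamma)\mathbb E\|m_t\|^2+\gamma\mathbb E\|u_t+\bar b_t\|^2+2\gamma^2\big(\sigma_g^2/s+\mathbb E\|b_{S_t}\|^2\big).$$
Also $\bar c_t=u_t+m_t-f_t$. Summing and using (18),
$$[m]+[\bar c]\le C\mathcal M+O(1),\qquad\mathcal M:=[f]+[u]+T\sigma_g^2/N.\tag{19}$$

**The energy identity.** Define
$$q(c,m)=\frac{\|c\|^2}2+\frac{\|m\|^2}{2g}-\frac{2\langle c,m\rangle}{1+g},\qquad\Phi_t=\frac{1+3g}{1+g}\cdot\frac ph\big(F(\theta_t)-\inf F\big)+q(\bar c_t,m_t).$$
The form $q$ is nonnegative because $(1+g)^2\ge4g$. For $f=u-c+m$, comparing coefficients shows that
$$-\frac{1+3g}{1+g}\langle u,f\rangle+\langle\partial_cq,u-c\rangle+g\langle\partial_mq,u-m\rangle=-\|f\|^2-\frac{2g}{1+g}\|u\|^2 .$$
Use smoothness of $F$, expand $q$ exactly, sum over $t<T$, and use $\Phi_T\ge0$:
$$[f]+\frac{2g}{1+g}[u]\le C\sqrt{[b]\big([u]+[\bar c]+[m]\big)}+Cy[d]+\frac1p\sum_{t<T}\mathbb Eq(\Delta\bar c,\Delta m)+O(1).$$
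By (18) and (19), the first two terms on the right total at most $C\vartheta\mathcal M+O(1)$.

For the third, split off $z=(0,\gamma\xi_t')$ using $q(z+z')\le(1+\sqrt\vartheta)q(z)+(1+\vartheta^{-1/2})q(z')$. We have $\mathbb Eq(z)/p\le g\sigma_g^2/(2N)$. The remaining part contributes at most
$$C\vartheta^{-1/2}p\big([u]+[\bar c]+[m]+[b]+[\zeta]\big)\le C\sqrt\vartheta\,\mathcal M+O(1).$$
Thus
$$[f]+\frac{2g}{1+g}[u]\le\frac{g\sigma_g^2}{2N}T+C\sqrt\vartheta\,\mathcal M+O(1).$$
Absorbing the small multiples of $[f]$ and $[u]$ and dividing by $T$ proves the upper bound.

**Sharpness.** Fix a smooth strongly convex $F$, and take $F_i=F+\langle a_i,\cdot\rangle$ with $\sum_ia_i=0$ and $\sigma_\star>0$. Then $\sigma_g=\sigma_\star$. Let $p\to0$ with $p\ll h\beta\le p^{2/3}$, so that $\epsilon,\tau\to0$. By (5) and Theorem 5.1,
$$\limsup_{t\to\infty}\mathbb E\|\nabla F(\theta_t)+e_t^\circ\|^2=o(\sigma_g^2/N).$$
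Lemma A.1(3) now gives
$$\liminf_{t\to\infty}\mathbb E\|\nabla F(\theta_t)\|^2\ge(1-o(1))\frac{1+g}{4N}\sigma_g^2 .$$
The choice $h\beta=p^{5/6}$ also has $\vartheta\to0$, so the constant is sharp. ∎

## Appendix E. Lower Bound for Weight Averaging of FedSWA

We prove Theorem 5.4. Constants may depend on $v$ and $\alpha$. Give half the clients $(b_i,\lambda_i)=(1,1)$ and the other half $(b_i,\lambda_i)=(-1,4)$. For $z\in\mathbb R^4$, let
$$F_i(z)=\tfrac12(z_1+b_i)^2+2(z_2+b_i)^2+f(z_3)+b_iz_3+\tfrac{\lambda_i}2z_4^2+b_iz_4,$$
where $f'(x)=x+\frac12(\sqrt{1+x^2}-1)$. Then $\mu=1/2$, $\beta=4$, $\theta^\star=0$ and $\Gamma_{11}=\Gamma_{22}=1$.

The coordinates evolve separately. Each round is a contraction, so the stationary law exists and is unique. Let $\bar b_t$ be the mean of $b_i$ over $S_t$; its variance is $\chi/N\ge1/(2s)$. Let $\Delta$ be the distance in the theorem. We may assume that $\Delta$ is below a small constant.

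**Bias for $K=1$.** The third coordinate satisfies $x^+=x-hf'(x)-h\bar b_t$, with $f''\in[\frac12,\frac32]$. In stationarity, $|x|\le2$ and
$$\mathbb Ex^2\ge(1-3h)\mathbb Ex^2+\frac{h^2}{2s}.$$
Also $\mathbb Ef'(x)=0$, so $-\mathbb Ex\ge\mathbb Ex^2/8\ge h/(48s)$.

**Bias for $K\ge2$.** In the fourth coordinate, the local displacement of client $i$ is $-P(\lambda_i)(\lambda_ix+b_i)$, where $P(\lambda)=\sum_k\eta_k\prod_{l<k}(1-\eta_l\lambda)$. Hence
$$-\mathbb Ex=\frac{P(1)-P(4)}{P(1)+4P(4)} .$$
The schedule has $\eta_1\ge\eta_0/2$, so $\max_k\eta_k\le2\bar\eta/3$ and $\sum_{l<k}\eta_l\eta_k\ge\bar\eta^2/6$. Since $\bar\eta\le1/8$, it follows that $-P'\ge\bar\eta^2/12$ and $P\le\bar\eta$ on $[1,4]$. Thus $-\mathbb Ex\ge\bar\eta/20$.

Averaging preserves the stationary mean, and coordinate functions are admissible test functions. Therefore
$$\Delta\ge c\sqrt N\,h/s\quad(K=1),\qquad\Delta\ge c\sqrt N\,h\quad(K\ge2).\tag{20}$$

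**Two variances must agree.** The first two coordinates have curvatures $\lambda=1$ and $\lambda=4$. They satisfy
$$x^+=(1-r_\lambda)x-r_\lambda\bar b_t,\qquad r_\lambda=\alpha\Big(1-\prod_k(1-\eta_k\lambda)\Big),$$
with $r_1\le h$ and $2h\le r_4\le4h$. The corresponding coordinates $Y_\lambda$ of $\sqrt N\widehat\theta$ are linear combinations of the $\bar b_j$, with coefficients at most $4h\sqrt N$ in absolute value. Let $v_\lambda=\operatorname{Var}Y_\lambda$.

A hypergeometric variable has the law of a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). So $Y_\lambda$ has the law of $\sum_lu_l(I_l-\pi_l)$ with independent $I_l\sim\mathrm{Bernoulli}(\pi_l)$. By (20), $|u_l|\le8h\sqrt N/s\le C\Delta$. It follows that
$$|\mathbb Ee^{\mathrm iY_\lambda}|^2=\prod_l\big(1-4\pi_l(1-\pi_l)\sin^2(u_l/2)\big)=e^{-v_\lambda(1+O(\Delta^2))}.$$
Testing with sine and cosine gives $|\mathbb Ee^{\mathrm iY_\lambda}|=e^{-v/2}+O(\Delta)$. Hence
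$$v_1=v+O(\Delta),\qquad v_4=v+O(\Delta).\tag{21}$$

**The two variances differ.** Let $\widehat q$ be the Fourier series of $q$, so $|\widehat q|\le1$. By Parseval's identity,
$$v_\lambda=\frac\chi{2\pi}\int_{-\pi}^\pi\frac{|\widehat q(\omega)|^2}{1+y_\lambda(\omega)}\,d\omega,\qquad y_\lambda(\omega)=\frac{4(1-r_\lambda)\sin^2(\omega/2)}{r_\lambda^2}.$$
Since $y_4\le y_1/4$,
$$\frac1{1+y_4}-\frac1{1+y_1}\ge\frac{\min\{1,y_1\}}{2(1+y_1)} .$$
The frequencies $|\omega|\le pv_1$ contribute at most $v_1/\pi$ to $v_1$, because $\chi\le1/p$. At all other frequencies, $y_1\ge cp^2/h^2$, because $v_1\ge v/2$. Therefore
$$v_4-v_1\ge c\min\{1,p^2/h^2\}.$$
As $\Delta$ is small, (21) gives $\Delta\ge cp^2/h^2$. Multiplying by the square of (20) yields $\Delta^3\ge c/N$ for $K=1$, and $\Delta^3\ge cs^2/N$ for $K\ge2$. ∎
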